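\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}

\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newtheorem*{MyClaim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gm}{\bar{G}_{mst}}

\begin{document}
\begin{frontmatter}
\title{MSTGD: A Short Disproof of the Exponential Convergence Theorem, and Two Corrected Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Zhang, Zhang and Li state that their memory stochastic stratified gradient method (MSTGD) converges linearly, at a constant step size, on smooth strongly convex finite sums. The theorem cannot be proved at full strength, because it is false. On a least-squares problem with two samples, all its hypotheses hold and the expected optimality gap tends to $1/6$. Two further counterexamples cover proper mini-batches and the uncentered form of the iteration. We then prove two corrected versions. First, under the original hypotheses, linear convergence holds if and only if the conditional variance of the search direction decays geometrically. Second, for Lipschitz sample gradients, exact class moments and a small step, the algorithm converges linearly if and only if the sample gradients within each class agree at the minimizer. All proofs are elementary and self-contained.
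\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
We study the finite-sum problem
\[
\min_{W\in\mathbb{R}^d}J(W),\qquad J(W)=\frac1N\sum_{i=1}^N J_i(W),
\]
whose $N$ samples are divided into $C$ classes. Class $j$ has $N_j$ samples and weight $w_j=N_j/N$. The MSTGD method of Chen, Zhang, Zhang and Li \cite{Chen2022} stores one memory vector $G_j$ for each class, mixes it with a fresh sample gradient, and assembles a direction $\Gm^k$ for the update
\begin{equation}\label{eq:update}
W_{k+1}=W_k-h\Gm^k .
\end{equation}
Their main result, Theorem 5 of \cite{Chen2022}, asserts that the expected optimality gap decays geometrically at a constant step size $h$.

We do not give a simpler proof of that assertion, since it is false. Take one class with the two losses $\frac12(W\pm1)^2$, and let $h=1$. The algorithm then reduces to
\[
W_{k+1}=\tfrac12(W_k-\varepsilon_k)
\]
with independent uniform signs $\varepsilon_k$. The minimizer is $0$, but $\E W_k^2\to1/3$.

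The contributions of this paper are as follows.
\begin{itemize}
\item We check every hypothesis of the asserted theorem on this example and on two others, which together cover both definitions of MSTGD in \cite{Chen2022} (Theorem \ref{th:false}).
\item We show that one missing hypothesis, geometric decay of the variance, is necessary and sufficient. With it, the asserted bound holds over the whole asserted range of step sizes (Corollary \ref{cor:linear}).
\item We give a condition on the data without which the algorithm cannot converge. For exact class moments and small steps it also gives linear convergence, with no assumption on the search directions (Theorem \ref{th:criterion}).
\end{itemize}

\subsection{Related works}
The stochastic gradient method with a constant step generally reaches only a neighborhood of the minimizer \cite[Section 4.2]{Bottou2018}. Stratified sampling \cite{Zhao2014} removes the variance between classes and leaves the variance within them. A linear rate is known when the remaining noise dies out. This can be arranged by growing the batch \cite{Friedlander2012,Bottou2018}, or by correcting each sample with an earlier gradient of the same sample, as in SAG \cite{Roux2012} and SVRG \cite{Johnson2013}. It also happens when the data satisfy a growth condition \cite{Schmidt2013,Cevher2017}.

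The closest valid result to the asserted theorem is Theorem 5.1 of Bottou, Curtis and Nocedal \cite{Bottou2018}, which \emph{assumes} geometric decay of the variance. The sufficiency half of Corollary \ref{cor:linear} is their argument with adjusted constants. We know of no earlier disproof of the theorem of \cite{Chen2022}. Section \ref{sec:compare} gives the sources of the other ideas we use.

\subsection{Notation and basic definitions}
\begin{itemize}
\item Each $J_i$ is continuously differentiable, and $g(W,i)=\nabla J_i(W)$. The minimizer of $J$ is $W_*$, and $J_*=J(W_*)$.
\item The run starts from a fixed $W_0$. The index $\xi_j^k$ is uniform in class $j$ and independent of all other draws.
\item $\E_k$ denotes expectation given all draws made before iteration $k$.
\item $e_k=\E[J(W_k)-J_*]$ is the expected gap, and $v_k=\E\|\Gm^k-\E_k\Gm^k\|^2$ is the expected conditional variance of the direction.
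\item Norms are Euclidean. Products, quotients, absolute values and variances of vectors are taken coordinatewise.
\end{itemize}

\section{Properties of the statistic $\Gm$}
\subsection{The coefficients $p,q$}
There are two definitions of MSTGD in \cite{Chen2022}. The first, given by equations (2), (3) and (6) there, we call the \emph{uncentered form}. Let $E_j^k$ and $V_j^k$ be the mean and variance of $g(W_k,i)$ over class $j$, as in the experiments of that paper. Start from $G_j^0=g(W_0,\xi_j^0)$ and put
\begin{equation}\label{eq:uncentered}
G_j^k=p_j^kG_j^{k-1}+q_j^k\,g(W_k,\xi_j^k),\qquad \Gm^k=\sum_{j=1}^Cw_jG_j^k,
\end{equation}
where, with $D_j^k=(E_j^k)^2V_j^{k-1}+(E_j^{k-1})^2V_j^k$,
\begin{equation}\label{eq:pq}
p_j^k=\frac{E_j^kE_j^{k-1}V_j^k}{D_j^k},\qquad q_j^k=\frac{(E_j^k)^2V_j^{k-1}}{D_j^k}.
\end{equation}
For equal consecutive means this rule is replaced by
\begin{equation}\label{eq:pq0}
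p_j^k=\frac{V_j^k}{V_j^{k-1}+V_j^k},\qquad q_j^k=\frac{V_j^{k-1}}{V_j^{k-1}+V_j^k}.
\end{equation}

\subsection{Variance of $\Gm$}
The convergence proof in \cite{Chen2022} rests on Theorem 2 of that paper, according to which \eqref{eq:pq0} makes the variance decay geometrically. The error is in a geometric sum. One has
\[
\sum_{i=1}^kp^{2(k-i)}q^2=q^2\,\frac{1-p^{2k}}{1-p^2},
\]
whereas \cite[Section 7.5]{Chen2022} uses the value $q^2p^{2(k-1)}/(1-p^2)$. For $p,q\in(0,1)$ the latter tends to zero and the true sum does not.

Indeed, suppose the inputs to the memory are independent with variance $1$. Then \eqref{eq:pq0} gives $p=q=\frac12$. The variance $u_k$ of the memory satisfies $u_k=(u_{k-1}+1)/4$, so it tends to $1/3$. Other deterministic weights with $p+q=1$ do not give geometric decay either. The memory is a combination of $k+1$ inputs with coefficients summing to $1$, so $u_k\ge1/(k+1)$ by the Cauchy--Schwarz inequality.

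\section{The MSTGD algorithm based on $\Gm$}
The second definition is the pseudocode of \cite{Chen2022}, restated in Algorithm \ref{alg}. It subtracts a batch mean before updating the memory. Batches are drawn independently of one another, each without replacement, in agreement with the variance formula in \cite[Section 1.2]{Chen2022}. Where \eqref{eq:pq0} is undefined, as at $k=0$, we let $q$ be any fixed number in $[0,1]$ and $p=1-q$. No result below depends on this choice.

\begin{algorithm}
\caption{MSTGD with step size $h$ and $n$ batch samples per class}\label{alg}
\begin{algorithmic}[1]
\STATE $G_j^{-1}=0$ for $j=1,\dots,C$
\FOR{$k=0,1,2,\dots$}
\FOR{$j=1,\dots,C$}
\STATE draw a uniform batch of $\min\{n,N_j\}$ samples from class $j$
\STATE let $E_j^k,V_j^k$ be the mean and variance of $g(W_k,i)$ over the batch
\STATE $\varepsilon_j^k=g(W_k,\xi_j^k)-E_j^k$
\STATE $G_j^k=p_j^kG_j^{k-1}+q_j^k\varepsilon_j^k$, with $p_j^k,q_j^k$ from \eqref{eq:pq0}
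\ENDFOR
\STATE $\Gm^k=\sum_jw_j(G_j^k+E_j^k)$ and $W_{k+1}=W_k-h\Gm^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that the algorithm uses \emph{exact moments} when each batch is the whole class. In that case the memory is controlled by the current standard deviation $s_j^k=(V_j^k)^{1/2}$. The next lemma is needed only for Theorem \ref{th:criterion}(2).

\begin{MyLem}\label{lem:memory}
With exact moments, Algorithm \ref{alg} satisfies, in each coordinate,
\[
|\varepsilon_j^k|\le\sqrt N\,s_j^k,\qquad |G_j^k|\le2\sqrt N\,s_j^k\qquad(k\ge0),
\]
\[
|(2p_j^k-1)G_j^{k-1}|\le3\sqrt N\,|s_j^k-s_j^{k-1}|\qquad(k\ge1).
\]
\end{MyLem}

\section{Convergence rate of MSTGD}
Section \ref{sec:assume} states the assertion under examination. Section \ref{sec:general} relates the gap to the variance for any iteration of the form \eqref{eq:update}. Section \ref{sec:mstgd} contains the results specific to MSTGD.

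\subsection{Background and assumptions}\label{sec:assume}
The assumptions of \cite{Chen2022} are the following.
\begin{itemize}
\item $A_1)$ $\nabla J$ is $L$-Lipschitz.
\item $A_2)$ $J$ is $c$-strongly convex, with $c>0$.
\item $A_3)$ There are $\mu_G\ge\mu>0$ such that, for every $k\ge1$,
\[
\nabla J(W_k)^T\E_k\Gm^k\ge\mu\|\nabla J(W_k)\|^2,\qquad \|\E_k\Gm^k\|\le\mu_G\|\nabla J(W_k)\|.
\]
\end{itemize}
That paper also asks that $J$ be bounded below, which follows from $A_2$. We use the standard consequences of $A_2$
\begin{equation}\label{eq:sc}
\frac c2\|W-W_*\|^2\le J(W)-J_*\le\frac1{2c}\|\nabla J(W)\|^2 .
\end{equation}

\begin{MyClaim}[Theorem 5 of \cite{Chen2022}]
Suppose that $A_1$--$A_3$ hold and
\begin{equation}\label{eq:step}
0<h\le\min\Big\{\frac{\mu}{L\mu_G^2},\frac1{c\mu}\Big\}.
\end{equation}
Then, for some $\Phi>0$, some $\gamma\in(0,1)$ and a sufficiently large $k_0$, MSTGD satisfies $e_k\le\Omega\lambda^{2(k-k_0)}$ for all $k\ge1$, where
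\begin{equation}\label{eq:constants}
\Omega=\max\Big\{\frac{hL\Phi}{c\mu},e_1\Big\},\qquad \lambda=\max\Big\{1-\frac{hc\mu}2,\gamma\Big\}.
\end{equation}
\end{MyClaim}

In \cite{Chen2022} the constants $\Phi,\gamma,k_0$ come from the erroneous variance bound. We shall refute the Claim for every choice of them.

The expectation in $A_3$ carries no subscript in \cite{Chen2022}, but the proof there uses it with $W_k$ held fixed. Our counterexamples satisfy $A_3$ on every sample path, given the whole past. By Jensen's inequality they also satisfy it given $W_k$ alone. Their step sizes remain admissible if one simply puts $\mu=\mu_G=1$, as the unbiasedness statement of \cite{Chen2022} would suggest.

\subsection{General convergence result}\label{sec:general}
In this subsection $\Gm^k$ may be any square-integrable direction. Write $a=hc\mu$, so that $0<a\le1$ under \eqref{eq:step}.

\begin{MyThe}[Two-sided variance inequality]\label{th:twosided}
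Under $A_1$--$A_3$ and \eqref{eq:step}, for all $k\ge1$,
\[
\frac{ch^2}2\,v_k\;\le\;e_{k+1}\;\le\;(1-a)e_k+\frac{Lh^2}2\,v_k .
\]
\end{MyThe}

\begin{MyCor}\label{cor:linear}
Under $A_1$--$A_3$ and \eqref{eq:step}, $e_k$ decays geometrically if and only if $v_k$ does. More precisely, suppose that $v_k\le\Phi\gamma^{2(k-k_0)}$ for all $k\ge1$, with $\gamma\in(0,1)$ and $k_0\ge1$. Then, with $\Omega,\lambda$ as in \eqref{eq:constants},
\begin{equation}\label{eq:linear}
e_k\le\frac2a\,\Omega\lambda^{2(k-k_0)}\le\Omega\lambda^{2(k-k_1)}\qquad(k\ge1)
\end{equation}
for every $k_1$ with $\lambda^{2(k_1-k_0)}\le a/2$.
\end{MyCor}

Thus adding the variance hypothesis restores the Claim with its own $\Omega$ and $\lambda$, after $k_0$ is enlarged. Any other hypothesis that restores it must imply geometric decay of $v_k$.

The factor $2/a$ repairs a second error. The induction in \cite[Section 7.9]{Chen2022} bounds $(\gamma/\lambda)^{2(k-k_0)}$ by $a/2$, although this quantity equals $1$ at $k=k_0$. The factor cannot be omitted from the corollary. Take $J=W^2/2$, $h=1$, $W_1=0$, and directions $W_k\pm2^{1-k}$ with independent uniform signs. Then $a=\Phi=\Omega=k_0=1$ and $\gamma=\lambda=\frac12$, and the first inequality in \eqref{eq:linear} is an equality for all $k\ge2$.

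\subsection{Convergence results of MSTGD}\label{sec:mstgd}
The counterexamples are one-dimensional. Put $\psi(W)=W\sin^2(\pi W/2)$, which equals $W$ at odd integers and $0$ at even integers.

\begin{MyThe}[The Claim is false]\label{th:false}
In each of the following cases $J(W)-J_*=W^2/2$, and $A_1$--$A_3$ and \eqref{eq:step} hold, but $e_k$ does not tend to zero.
\begin{enumerate}[(1)]
\item \emph{Algorithm \ref{alg} with exact moments.} Take $C=1$, $N=n=2$, $h=1$, any $W_0$, and the losses $\frac12(W\pm1)^2$. Then $e_k\to\frac16$.
\item \emph{Algorithm \ref{alg} with mini-batches of any size $n\ge2$.} Take $C=1$, $N=8n$, $h=\frac12$, $W_0=2$, and
\[
g(W,i)=W+(8nt_i-3)\psi(W),
\]
where $t_1,\dots,t_N$ are the integers $0,3,\pm4,\pm5,\dots,\pm(4n+2)$. Then $e_k\ge\frac12$ for all $k$.
\item \emph{The uncentered form \eqref{eq:uncentered}--\eqref{eq:pq}.} Take $C=2$, $N=4$, $h=1$ and $W_0=2$. Let the gradients be $2\psi(W)\pm4$ in class $1$ and $2W-2\psi(W)\pm2$ in class $2$. Then $e_k\ge\frac12$ for all $k$.
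\end{enumerate}
In cases (2) and (3) the direction is exactly unbiased: $\E_k\Gm^k=\nabla J(W_k)$.
\end{MyThe}

Case (1) alone disproves the Claim, and it has convex losses and constant positive variance. In cases (2) and (3) the average $J$ is strongly convex, as the Claim requires, but the individual losses are not convex.

The failure is not confined to special examples. It occurs whenever the following condition is violated.
\begin{itemize}
\item $A_4)$ $g(W_*,i)=g(W_*,i')$ whenever $i$ and $i'$ belong to the same class.
\end{itemize}

\begin{MyThe}[Criterion for linear convergence]\label{th:criterion}
Assume $A_2$ and run Algorithm \ref{alg}.
\begin{enumerate}[(1)]
\item If $A_4$ fails, then $e_k\not\to0$ for every $h>0$, every $n\ge2$ and every $W_0$.
\item Suppose that $A_4$ holds, every $\nabla J_i$ is $\ell$-Lipschitz, the moments are exact, and $0<h\le c/(135N\ell^2)$. Then
\[
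e_k\le\frac{9\ell}{c}\,(1-hc)^k\,e_0\qquad(k\ge0).
\]
\end{enumerate}
\end{MyThe}

Part (2) assumes neither $A_3$ nor decay of the variance. Since $1-hc\le(1-hc/2)^2$, it gives the rate of the Claim with $\mu=1$. Its limitations are that the step bound depends on $N$ and that exact moments cost a full pass over the data. We do not claim that $A_4$ suffices for proper mini-batches.

\section{Comparison of related works}\label{sec:compare}
\subsection{Comparison with results on vanishing variance}
The upper bound in Theorem \ref{th:twosided} and the step condition \eqref{eq:step} are those of \cite[Theorem 5.1]{Bottou2018}. We include the short proof for completeness and claim no simplification of it. The lower bound is the usual bias--variance decomposition.

For the stochastic gradient method without memory, Cevher and V\~u \cite{Cevher2017} showed that a linear contraction at each step forces a growth condition on the sample gradients; see also Necoara \cite{Necoara2020}. Theorem \ref{th:criterion}(1) is an analogue for MSTGD, where one must also keep the random coefficient $q_j^k$ away from zero. Condition $A_4$ is a classwise version of their requirement that all sample gradients vanish at $W_*$.

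\subsection{Comparison with methods based on historical gradients}
SAG and SVRG use the identity of the sample they draw, while MSTGD uses only its class. Arjevani \cite{Arjevani2017} proved that sample identities are needed for a linear rate with complexity linear in $N$. His proof uses a pair of shifted quadratics, the standard example that we also use in Theorem \ref{th:false}(1). A complexity bound of that kind does not refute the Claim, which assumes $A_3$ and lets its constants depend on the instance. For that one needs a fixed instance on which $A_3$ holds at every step.

The auxiliary sequence in the proof of Theorem \ref{th:criterion}(2) is adapted from the heavy-ball analyses of Ghadimi, Feyzmahdavian and Johansson \cite{Ghadimi2015} and of Yang, Lin and Li \cite{Yang2016}. Lemma \ref{lem:memory} allows it to be used with the random coefficients \eqref{eq:pq0}.

\section{Appendix}
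This section contains the proofs. The proof of Theorem \ref{th:false} is independent of the others.

\subsection{Proof of Lemma \ref{lem:memory}}
\begin{proof}
Fix a class and a coordinate, drop $j$, and write $s=s^k$ and $t=s^{k-1}$. One squared deviation from the class mean is at most the sum of all of them, so $|\varepsilon^k|\le\sqrt N s$. This also bounds $G^0$.

Suppose that $|G^{k-1}|\le2\sqrt N t$. If $s=t=0$, then $G^{k-1}=\varepsilon^k=G^k=0$. Otherwise
\[
p^kt=\frac{s^2t}{s^2+t^2}\le\frac s2,\qquad |2p^k-1|\,t=|s-t|\,\frac{st+t^2}{s^2+t^2}\le\frac32|s-t|.
\]
The first inequality gives $|G^k|\le2\sqrt Np^kt+|\varepsilon^k|\le2\sqrt Ns$, which closes the induction. The second gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:twosided}}
\begin{proof}
Put $m=\E_k\Gm^k$ and $\nu=\E_k\|\Gm^k-m\|^2$, so that $\E\nu=v_k$. Then
\[
\E_k\|W_{k+1}-W_*\|^2=\|W_k-hm-W_*\|^2+h^2\nu\ge h^2\nu ,
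\]
and the left inequality in \eqref{eq:sc} gives the lower bound.

For the upper bound, use $A_1$, then $A_3$ with $Lh\mu_G^2\le\mu$, and then \eqref{eq:sc}:
\begin{align*}
\E_kJ(W_{k+1})-J(W_k)&\le-h\nabla J(W_k)^Tm+\tfrac12Lh^2(\|m\|^2+\nu)\\
&\le-\tfrac12h\mu\|\nabla J(W_k)\|^2+\tfrac12Lh^2\nu\\
&\le-a\,(J(W_k)-J_*)+\tfrac12Lh^2\nu .
\end{align*}
Take expectations.
\end{proof}

\subsection{Proof of Corollary \ref{cor:linear}}
\begin{proof}
Necessity follows from $v_k\le2e_{k+1}/(ch^2)$. The first inequality in \eqref{eq:linear} holds at $k=1$ because $e_1\le\Omega$, $a\le1$ and $k_0\ge1$. Suppose it holds at $k$. Since $Lh^2\Phi\le a\Omega$ and $\gamma\le\lambda$, Theorem \ref{th:twosided} gives
\[
e_{k+1}\le\Big(\frac{2(1-a)}a+\frac a2\Big)\Omega\lambda^{2(k-k_0)}
=\frac2a\Big(1-\frac a2\Big)^2\Omega\lambda^{2(k-k_0)}.
\]
As $1-a/2\le\lambda$, it holds at $k+1$. The second inequality in \eqref{eq:linear} is the condition on $k_1$.
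\end{proof}

\subsection{Proof of Theorem \ref{th:false}}
\begin{proof}
In each case the sample gradients average to $W$; in case (2) this uses $\sum_it_i=3$. So $A_1$ and $A_2$ hold with $L=c=1$, and $e_k=\frac12\E W_k^2$. We drop the class index when $C=1$.

\emph{Case (1).} Here $E^k=W_k$ and $V^k=1$, and the $\varepsilon^k$ are independent uniform signs. For $k\ge0$ the update is $W_{k+1}=W_k-(G^k+W_k)=-G^k$. For $k\ge1$ we have $p^k=q^k=\frac12$, so
\[
\Gm^k=W_k+\tfrac12(G^{k-1}+\varepsilon^k)=\tfrac12(W_k+\varepsilon^k).
\]
Hence $\E_k\Gm^k=\frac12\nabla J(W_k)$, and $A_3$ holds with $\mu=\mu_G=\frac12$. Condition \eqref{eq:step} reads $0<h\le2$ and is satisfied. Finally $W_{k+1}=\frac12(W_k-\varepsilon^k)$ gives $e_{k+1}=\frac14e_k+\frac18$, so $e_k\to\frac16$.

\emph{Case (2).} At an even integer $W$ all sample gradients equal $W$, so every batch has variance zero. At an odd integer they are pairwise distinct, so every batch has positive variance. We show by induction that $G^k=0$, that $W_k$ is twice an odd integer for even $k$, and that $W_k$ is odd for odd $k$. Recall that $G^{-1}=0$ and $W_0=2$.

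For even $k$ we have $\varepsilon^k=0$ and $G^{k-1}=0$. Thus $G^k=0$ and $\Gm^k=W_k$, and $W_{k+1}=W_k/2$ is odd.

For odd $k$ we have $V^{k-1}=0<V^k$, so $q^k=0$ and again $G^k=0$. Let $T$ be the sum of the $t_i$ over the batch. Then $\Gm^k=E^k=(8T-2)W_k$, and $W_{k+1}=2(1-2T)W_k$ is twice an odd integer.

At every step the direction is a batch mean, so it is unbiased. Thus $A_3$ holds with $\mu=\mu_G=1$, and $h=\frac12$ satisfies \eqref{eq:step}. Every $W_k$ is a nonzero integer, so $e_k\ge\frac12$.

\emph{Case (3).} The class variances are $16$ and $4$ everywhere. The pair of class means is $(2W,0)$ at odd integers and $(0,2W)$ at even integers. The first direction is $2\pm2\pm1$ with independent uniform signs, so $W_1$ is odd.

Suppose that $W_{k-1}$ and $W_k$ are nonzero integers of opposite parity. For each class, exactly one of $E_j^{k-1}$ and $E_j^k$ vanishes. So $D_j^k>0$ and $p_j^k=0$ in \eqref{eq:pq}. Also $q_j^k=1$ for the class with $E_j^k\ne0$, and $q_j^k=0$ for the other class. Since $w_1=w_2=\frac12$,
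\[
\Gm^k=\begin{cases}W_k\pm2&\text{if $W_k$ is odd},\\ W_k\pm1&\text{if $W_k$ is even},\end{cases}
\]
with a fresh uniform sign. Thus $W_{k+1}$ is $\mp2$ or $\mp1$ respectively, and the induction continues. The directions are unbiased, so $\mu=\mu_G=1$ and $h=1$ satisfies \eqref{eq:step}. Again $e_k\ge\frac12$.
\end{proof}

\subsection{Proof of Theorem \ref{th:criterion}}
\begin{proof}
\emph{Part (1).} Choose a class $j$, two of its samples, and a coordinate in which their gradients at $W_*$ differ. We work in this coordinate. Fix a possible batch $S$ containing both samples, and let $\theta>0$ be the probability of drawing it. By continuity there are $\delta>0$ and a neighborhood $U$ of $W_*$ on which the gradient variances over $S$ and over the whole class both lie in $[\delta,1/\delta]$.

Suppose that $e_k\to0$. Then $\E\|W_k-W_*\|^2\to0$ by \eqref{eq:sc}. Let $H_k$ be the event that $W_{k-1},W_k\in U$ and that class $j$ draws $S$ at both iterations $k-1$ and $k$. Its probability is at least $\theta^2-o(1)$, and on it $q_j^k\ge\delta^2/2$.

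Condition on all draws through iteration $k$ except $\xi_j^k$. This determines $H_k$. The only term of $W_{k+1}$ that remains random is $-hw_jq_j^k\,g(W_k,\xi_j^k)$, whose conditional variance on $H_k$ is at least $h^2w_j^2\delta^5/4$. Hence
\[
\liminf_{k\to\infty}\E\|W_{k+1}-W_*\|^2\ge\theta^2h^2w_j^2\delta^5/4>0,
\]
a contradiction.

\emph{Part (2).} Translate so that $W_*=0$, and put $K=3\sqrt N\ell$. Then $c\le\ell\le K/3$ and $h\le c/(15K^2)$. In particular $hK\le\frac14$.

Let $s_j(W)$ be the vector of standard deviations of the gradients in class $j$. Standard deviation is a seminorm bounded by the root mean square. Applying this in each coordinate and summing squares shows that $s_j$ is $\ell$-Lipschitz. By $A_4$, $s_j(0)=0$.

Put $Z_k=\sum_jw_jG_j^k$, so that $\Gm^k=\nabla J(W_k)+Z_k$. Lemma \ref{lem:memory} gives
\begin{equation}\label{eq:small}
\|Z_k\|\le\tfrac23K\|W_k\|,\qquad\|W_{k+1}-W_k\|\le hK\|W_k\|.
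\end{equation}
For $k\ge1$ define $X_k=W_k-hZ_{k-1}$. By \eqref{eq:small}, $\|X_k-W_{k-1}\|\le\frac12\|W_{k-1}\|$. It follows in turn that
\begin{equation}\label{eq:close}
\|W_{k-1}\|\le2\|X_k\|,\quad\|W_k-X_k\|\le2hK\|X_k\|,\quad\|W_k\|\le\tfrac32\|X_k\|.
\end{equation}

The memory recursion can be written as $2Z_k=Z_{k-1}+\eta_k+R_k$, where
\[
\eta_k=2\sum_jw_jq_j^k\varepsilon_j^k,\qquad R_k=\sum_jw_j(2p_j^k-1)G_j^{k-1}.
\]
Substitute this into $X_{k+1}=W_k-h\nabla J(W_k)-2hZ_k$, and set $b_k=\nabla J(W_k)-\nabla J(X_k)+R_k$. We obtain
\[
X_{k+1}=X_k-h\big(\nabla J(X_k)+\eta_k+b_k\big).
\]
With exact moments, $q_j^k$ is determined by $W_{k-1}$ and $W_k$, so $\E_k\eta_k=0$. Lemma \ref{lem:memory}, \eqref{eq:small} and \eqref{eq:close} give
\begin{align*}
\|\eta_k\|&\le\tfrac23K\|W_k\|\le K\|X_k\|,\\
\|b_k\|&\le\ell\|W_k-X_k\|+K\|W_k-W_{k-1}\|\le3hK^2\|X_k\|.
\end{align*}
In particular $\|\nabla J(X_k)+\eta_k+b_k\|\le3K\|X_k\|$. By $A_2$, $X_k^T\nabla J(X_k)\ge c\|X_k\|^2$. Expanding the square therefore gives
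\[
\E_k\|X_{k+1}\|^2\le(1-2hc+6h^2K^2+9h^2K^2)\|X_k\|^2\le(1-hc)\|X_k\|^2 .
\]
Finally $\|X_1\|\le\frac32\|W_0\|$, so by \eqref{eq:close} and \eqref{eq:sc},
\[
e_k\le\frac\ell2\,\E\|W_k\|^2\le2\ell\,\E\|X_{k+1}\|^2\le\frac{9\ell}2(1-hc)^k\|W_0\|^2\le\frac{9\ell}c(1-hc)^ke_0 .\qedhere
\]
\end{proof}

\end{document}
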